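# What Sparse Secret Shares Reveal About a Matrix Product over a Prime Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse secret sharing lets a main node outsource the product $\mathbf C=\mathbf A\mathbf B$ of two sparse private matrices, but every worker learns a constant fraction of the entropy of the inputs. We ask how much a worker learns about $\mathbf C$ itself. We assume a fixed prime field, inputs with i.i.d. entries whose two $q$-ary entropies sum to at most one, and an entry-wise sharing that leaves every value of an entry possible. This covers the sparse Shamir scheme of Egger et al. For dimensions $k\times\ell$ and $\ell\times m$, we determine the leakage about $\mathbf C$ up to $o(N^2)$, where $N=\max\{k,\ell,m\}$. As $\ell$ grows, it first equals the whole input leakage, then falls linearly, and then vanishes. For proportional dimensions and $\ell$ a constant factor beyond the second threshold, $\mathbf C$ is statistically indistinguishable from uniform given a worker's shares. These results follow from an entropy formula: the product keeps the hidden entropy of both factors until its $km$ entries are saturated.

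## I. Introduction

We study the privacy of the result when a matrix multiplication is outsourced to untrusted workers. In perfectly private schemes such as [4], the view of a worker is independent of the inputs, and hence of their product. The shares in these schemes are dense, even if the inputs are sparse.

Sparse secret sharing accepts some leakage in exchange for sparse shares. Schemes with two shares were optimized in [3]. Egger, Xhemrishi, Wachter-Zeh and Bitar [1] constructed schemes with any number of shares and used them to multiply two private matrices in the presence of stragglers; see also the extended treatment in [2]. These works measure the leakage about the *inputs*. The sensitive object, however, can be the *output*, for example a matrix of scores or correlations. To our knowledge, the leakage about the output has not been studied. Data processing bounds it by the input leakage, which is of order $N^2$.

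Determining it requires the entropy of a product of two non-uniform random matrices. Jia and Jafar [5, Lemma 2] computed this entropy for uniform matrices as the field size tends to infinity. If one factor is revealed, the product is a linear hash of the other, and universal hashing arguments [6] apply. This discards the entropy of the revealed factor. Over the reals, the non-rigorous replica analysis of Kabashima et al. [7] predicts that a sparse factorization is determined by its product as soon as a count of unknowns allows it.

In this work, we prove an entropic form of this counting principle over every fixed prime field. It holds with entry-wise side information, under the assumptions of Section II. For sufficiently sparse inputs it covers all aspect ratios and gives the output leakage to leading order. It also gives the relative leakage of [1] an operational meaning, a concern raised in [2, Remark 1]: a relative leakage $\bar\varepsilon$ multiplies the inner dimension needed to hide the product by $1/(1-\bar\varepsilon)$.

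The proof replaces the rows of $\mathbf A$ one at a time. It uses the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [8], [9]. Its main new ingredient is that a random linear hash spreads the entropy of an i.i.d. source over *all* subspaces of its output, including subspaces chosen after seeing the hash.

## II. Preliminaries

*Notation:* Throughout, $q$ is a fixed prime and $\chi(x)=e^{2\pi\sqrt{-1}\,x/q}$. Logarithms, entropies and mutual informations are to the base $q$. For a row vector $a$ and a subspace $\mathcal Y$ of column vectors, $a\mathcal Y$ denotes the family $(ay)_{y\in\mathcal Y}$. The Hamming weight is denoted by $\mathrm{wt}$. We set $N=\max\{k,\ell,m\}$ and let $N\to\infty$, with the distributions of the entries fixed.

*System Model:* The main node holds $\mathbf A\in\mathbb F_q^{k\times\ell}$ and $\mathbf B\in\mathbb F_q^{\ell\times m}$ and wants $\mathbf C=\mathbf A\mathbf B$. A fixed worker observes a share $\mathbf F$ of $\mathbf A$ and a share $\mathbf G$ of $\mathbf B$, with entries in finite alphabets. We write $(\mathtt A,\mathtt F)$ and $(\mathtt B,\mathtt G)$ for a single entry together with its share.

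**Assumption 1.** The pairs $(\mathbf A_{ij},\mathbf F_{ij})$ are i.i.d., the pairs $(\mathbf B_{ij},\mathbf G_{ij})$ are i.i.d., and the two families are independent. All posterior probabilities $\Pr(\mathtt A=a\mid\mathtt F=f)$ and $\Pr(\mathtt B=b\mid\mathtt G=g)$ are positive.

Let $p>0$ be the smallest of these probabilities, and put
$$h_A=\mathrm H(\mathtt A\mid\mathtt F),\qquad h_B=\mathrm H(\mathtt B\mid\mathtt G).$$

In [1], an entry of $\mathbf A$ is zero with probability $s\in(0,1)$ and otherwise uniform on $\mathbb F_q^*$. Worker $i\in\{1,\dots,n\}$ receives $\mathbf A+\alpha_i\mathbf R$, for distinct non-zero $\alpha_i$. If $\mathtt A=0$, the padding entry is zero with probability $p_1$. If $\mathtt A=a\ne0$, it equals each $-a/\alpha_i$ with probability $p_\star$. The remaining values are equally likely, and $\mathbf B$ is shared independently in the same way. Assumption 1 holds whenever $0<p_1<1$ and $0<p_\star<1/n$.

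*Privacy Measure:* The input and output leakages are
$$\mathrm L_{\rm in}=\mathrm I(\mathbf A,\mathbf B;\mathbf F,\mathbf G),\qquad \mathrm L_{\rm out}=\mathrm I(\mathbf C;\mathbf F,\mathbf G).$$
The relative leakage of the share of $\mathbf A$ is $\bar\varepsilon=1-h_A/\mathrm H(\mathtt A)$.

*Tools:* For random variables $X,Y$ in $\mathbb F_q^m$, the Ruzsa distance is $d[X;Y]=\mathrm H(X'-Y')-\frac12\mathrm H(X)-\frac12\mathrm H(Y)$, where $X',Y'$ are independent copies of $X,Y$. Let $U_{\mathcal V}$ be uniform on the subspace $\mathcal V$. We use two known results.

**Fact 1** (Entropic Balog–Szemerédi–Gowers lemma [8, Lemma A.2], after [10]). *For jointly distributed $X,Y$ and $Z=X+Y$,*
$$\sum_z\Pr(Z=z)\,d\big[(X|Z=z);(Y|Z=z)\big]\le3\,\mathrm I(X;Y)+2\mathrm H(Z)-\mathrm H(X)-\mathrm H(Y).$$

**Fact 2** (Entropic polynomial Freiman–Ruzsa theorem [9, Theorem 1.3]). *There is a constant $C_q$, independent of $m$, such that for all $X,Y$ in $\mathbb F_q^m$ some subspace $\mathcal V$ satisfies $d[Y;U_{\mathcal V}]\le C_q\,d[X;Y]$.*

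By the definition, $2d[Y;U_{\mathcal V}]$ is the sum of the two non-negative terms $\mathrm H(Y\bmod\mathcal V)$ and $\dim\mathcal V-\mathrm H(Y\mid Y\bmod\mathcal V)$. Hence
$$\mathrm H(Y\bmod\mathcal V)\le2d[Y;U_{\mathcal V}],\qquad\dim\mathcal V\le\mathrm H(Y)+2d[Y;U_{\mathcal V}].\tag{1}$$

## III. Motivating Example

Let $k=m$, and share both inputs with parameters considered in [1]: $q=89$, $s=0.95$, and $n=5$ shares of sparsity $0.9$. Then $\mathrm H(\mathtt A)\approx0.094$, and [1] reports $\bar\varepsilon\approx0.284$. Each entry keeps a hidden entropy of $h\approx0.067$.

For $\ell=1$, a non-zero product determines both factors up to a scalar, so essentially all input leakage is output leakage. For large $\ell$, the summation should hide the product. To check this, give $\mathbf B$ to the worker. Each row of $\mathbf C$ is then a linear hash, of length $k$, of a source with entropy $\ell h$. It has nearly full entropy once $\ell\ge k/h\approx14.8\,k$.

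The two inputs together hide $2k\ell h$ symbols. This would fill $\mathbf C$ already at $\ell=k/(2h)\approx7.4\,k$. However, making the problem linear by revealing one factor in each of the $\ell$ outer products loses half of this entropy.

We therefore ask: *Does the hidden entropy of both factors protect the product? How much leaks when it does not suffice?*

We show that both factors count in full. In this example, to leading order, the output leakage equals the input leakage up to $\ell\approx5.3\,k$ and vanishes from $\ell\approx7.4\,k$ on.

## IV. Output Leakage of Sparse Secret Sharing

The trivial upper bounds on the entropy of the product are its size and the entropy of its factors. Our main result is that the smaller one is attained.

**Theorem 1.** *Let $q$ be prime and let Assumption 1 hold. If $h_A+h_B\le1$ or $\ell\ge\min\{k,m\}$, then*
$$\mathrm H(\mathbf A\mathbf B\mid\mathbf F,\mathbf G)=\min\{km,\ \ell(kh_A+mh_B)\}-o(N^2).$$

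Some condition of this kind is needed. For uniform factors without side information and $\ell<\min\{k,m\}$, the rank of the product imposes a stronger bound. The first condition holds for sufficiently sparse inputs.

**Theorem 2.** *Let $q$ be prime and let Assumption 1 hold. Suppose that $\mathrm H(\mathtt A)+\mathrm H(\mathtt B)\le1$ or $\ell\ge\min\{k,m\}$. Define*
$$\ell_{\rm full}=\frac{km}{k\mathrm H(\mathtt A)+m\mathrm H(\mathtt B)},\qquad\ell_{\rm zero}=\frac{km}{kh_A+mh_B}.$$
*Then, up to an additive $o(N^2)$,*
$$\mathrm L_{\rm out}=\begin{cases}\mathrm L_{\rm in},&\ell\le\ell_{\rm full},\\ km\,(1-\ell/\ell_{\rm zero}),&\ell_{\rm full}\le\ell\le\ell_{\rm zero},\\ 0,&\ell\ge\ell_{\rm zero}.\end{cases}$$

*Proof.* Apply Theorem 1 once with constant shares and once with the actual shares. This gives
$$\mathrm L_{\rm out}=km\big(\min\{1,\ell/\ell_{\rm full}\}-\min\{1,\ell/\ell_{\rm zero}\}\big)+o(N^2).$$
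It remains to note that $\mathrm L_{\rm in}=km(\ell/\ell_{\rm full}-\ell/\ell_{\rm zero})$. ∎

Beyond the second threshold the guarantee is statistical.

**Theorem 3.** *Let $q$ be prime, let Assumption 1 hold with $h_A+h_B\le1$, and let $k,\ell,m=\Theta(N)$. Suppose that $\ell\ge(1+\epsilon)\ell_{\rm zero}$ for a fixed $\epsilon>0$. Then $(\mathbf C,\mathbf F,\mathbf G)$ is at total variation distance $o(1)$ from $(\mathbf U,\mathbf F,\mathbf G)$, where $\mathbf U$ is uniform and independent of the shares.*

Theorem 1 is proved in Section V and Theorem 3 in Appendix B.

If both shares have relative leakage $\bar\varepsilon$, then $\ell_{\rm zero}=\ell_{\rm full}/(1-\bar\varepsilon)$. The first threshold depends only on the inputs. The sparsity of the shares and the straggler tolerance move only the second one. For $k=m$, $s=0.95$, $n=5$ and share sparsity $0.9$, the values of $\bar\varepsilon$ reported in [1] give the following asymptotic thresholds.

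| $q$ | $\bar\varepsilon$ | $\ell_{\rm full}/k$ | $\ell_{\rm zero}/k$ |
|---|---|---|---|
| 89 | 0.284 | 5.3 | 7.4 |
| 5081 | 0.207 | 6.8 | 8.6 |

The theorems also apply to submatrices of $\mathbf C$, since these are products of submatrices of the inputs. Take $k=\ell=m=N$ and the parameters of the first row. The whole product then carries the full input leakage, to leading order. Yet any fixed $0.13N\times0.13N$ block of it looks uniform to the worker.

## V. Analysis of the Entropy of the Product

Assume for now that $m\le\ell$. Let $(a,f)$ be distributed as a row of $(\mathbf A,\mathbf F)$, and put
$$h=h_A,\qquad u=\min\{1,\ell h/m\}\ge h.$$
We will show that a row of $\mathbf A$ is worth at least $u$ uniform rows of $\mathbf C$ plus $1-u$ rows that are known to the worker. The first part accounts for the entropy of $\mathbf A$. The known rows then extract the entropy of $\mathbf B$ by linear hashing.

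We begin with a lemma stating that a fresh linear form of $a$ is unpredictable, even after an adversarial correction. Its proof is in Appendix A.

**Lemma 1.** *Fix $c>0$. Let $b\in\mathbb F_q^\ell$ be a column vector, independent of $(a,f)$, with i.i.d. entries from a fixed non-constant distribution. Let $\mathcal Y\subseteq\mathcal W\subseteq\mathbb F_q^\ell$ be subspaces, and put*
$$t=\dim\mathcal W-\dim\mathcal Y,\qquad\theta=(f,a\mathcal Y),\qquad\varphi(v)=\mathbb E\,\big|\mathbb E[\chi(av)\mid\theta]\big|^2.$$
*If $\mathrm H(a\mid\theta)\ge ht+c\ell$, then, uniformly in $\mathcal Y$ and $\mathcal W$ as $\ell\to\infty$,*
$$\mathbb E_b\max_{r\in\mathbb F_q^*,\ w\in\mathcal W}\varphi(rb+w)=o(1).$$

The lemma implies that every projection of $a\mathbf B$ carries at least its proportional part of the entropy. Below, $\mathrm H_{\mathbf B}$ denotes entropy for a fixed value of $\mathbf B$.

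**Proposition 1.** *Let $\mathbf B\in\mathbb F_q^{\ell\times m}$ be independent of $(a,f)$, with i.i.d. entries from a fixed non-constant distribution. Then, uniformly in $m\le\ell$,*
$$\mathbb E_{\mathbf B}\max_{\mathcal U}\big[u\dim\mathcal U-\mathrm H_{\mathbf B}(a\mathbf B\,\mathcal U\mid f)\big]=o(\ell),$$
*where the maximum is over all subspaces $\mathcal U\subseteq\mathbb F_q^m$.*

*Proof.* Fix $\epsilon\in(0,1)$ and a positive integer $K$. Put $\lambda=\min\{u,1-\epsilon\}$ and
$$\psi(\mathcal U)=\mathrm H_{\mathbf B}(a\mathbf B\,\mathcal U\mid f)-\lambda\dim\mathcal U.$$
Identify $\mathbb F_q^j$ with the vectors supported on the first $j$ coordinates. Let $\Gamma_j\le0$ be the minimum of $\psi$ over the subspaces of $\mathbb F_q^j$.

Submodularity of entropy gives $\psi(\mathcal U+\mathcal U')+\psi(\mathcal U\cap\mathcal U')\le\psi(\mathcal U)+\psi(\mathcal U')$. So the sum of a minimizer for $j$ and a minimizer for $j+1$ is a minimizer for $j+1$, as in [13]. We can thus choose minimizers $\mathcal U_0\subseteq\mathcal U_1\subseteq\dots\subseteq\mathcal U_m$ such that $\mathcal U_j$ depends only on the first $j$ columns of $\mathbf B$.

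Let $b$ be column $j+1$, and let $\mathcal W$ be the span of the first $j$ columns. If $\mathcal U_{j+1}\subseteq\mathbb F_q^j$, then $\Gamma_{j+1}=\Gamma_j$. Otherwise $\mathcal U'=\mathcal U_{j+1}\cap\mathbb F_q^j$ has codimension one in $\mathcal U_{j+1}$. Since $\psi(\mathcal U')\ge\Gamma_j$, there is $w\in\mathcal W$ with
$$\Gamma_{j+1}-\Gamma_j\ge\mathrm H_{\mathbf B}\big(a(b+w)\mid a\mathbf B\,\mathcal U',f\big)-\lambda.\tag{2}$$
In particular, no step decreases $\Gamma$ by more than one.

Let $j\le m-\epsilon\ell$ and condition on the first $j$ columns. Put $\mathcal Y=\mathbf B\,\mathcal U_j$ and $y=\dim\mathcal U_j$. In the notation of Lemma 1, $t\le j-y$. Since $\psi(\mathcal U_j)\le0$,
$$\mathrm H_{\mathbf B}(a\mid\theta)\ge\ell h-\lambda y\ge u(m-y)\ge ht+h\epsilon\ell.$$
By Lemma 1, $\varphi^*=\max_{r\ne0,\,w'\in\mathcal W}\varphi(rb+w')$ tends to zero in probability.

Suppose also that $\dim\mathcal U_{j+1}-\dim\mathcal U_j\le K$. The conditioning in (2) then consists of $\theta$ and a tuple $\xi$ of at most $K$ forms $aw'$ with $w'\in\mathcal W$. Given $\theta$, compare the law of $(\xi,a(b+w))$ with the law of $\xi$ paired with an independent uniform symbol. The non-zero Fourier coefficients of their difference have the form $\mathbb E[\chi(a(rb+w'))\mid\theta]$, with $r\ne0$ and $w'\in\mathcal W$.

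By Cauchy–Schwarz and Parseval, the mean squared $L^1$ distance of the two laws is at most $q^{K+1}\varphi^*$. If $\varphi^*$ is small enough in terms of $K$ and $\epsilon$, continuity of entropy shows that the entropy in (2) is at least $1-\epsilon\ge\lambda$. Then $\Gamma$ does not decrease.

At most $m/K$ steps increase the dimension by more than $K$. Hence $\mathbb E\,\Gamma_m\ge-\epsilon\ell-m/K-o(\ell)$. Replacing $\lambda$ by $u$ costs at most $\epsilon m$. Finally, let $\epsilon\to0$ and $K\to\infty$. ∎

We next define the known rows. Fix a positive integer $L$. Set $\gamma_L=p$ and define $\gamma_{L-1},\dots,\gamma_0\in(0,p)$ by $1-\gamma_{j+1}=(1-\gamma_j)^2$. Let $Q_j$ be the law of a row in $\mathbb F_q^\ell$ whose entries are, independently, uniform with probability $\gamma_j$ and zero otherwise. Then $Q_j*Q_j=Q_{j+1}$. Every value of $\mathtt A$ has probability at least $p$, so the law of $a$ equals $Q_j*Q'_j$ for some law $Q'_j$.

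We call a row $x$ a *query* and $x\mathbf B$ its *answer*. To make fresh answers nearly independent, we reveal a few of them in advance. This is the pinning technique of [11], [12].

A *block* $\Pi$ consists of $3L$ independent queries: two from $Q_j$ and one from $Q'_j$, for each $0\le j<L$. Let $M=\lceil\sqrt N\rceil$, and let $\tau$ be uniform on $\{0,\dots,M-1\}$. Let $P$ consist of $\tau$ and of $\tau$ independent blocks with their answers. All queries and $\tau$ are drawn independently of everything else.

Let $D$ be any finite-valued random variable jointly distributed with $\mathbf B$. For two fresh blocks, the chain rule over the $M$ values of $\tau$ gives
$$\iota:=\mathrm I(\Pi\mathbf B;\Pi'\mathbf B\mid\Pi,\Pi',D,P)\le\frac{\mathrm H(\Pi\mathbf B)}{M}\le\frac{3Lm}{M}=o(N).\tag{3}$$

**Proposition 2.** *Let $m\le\ell$. Let $(a,f)$ and $x_0\sim Q_0$ be independent of $(\mathbf B,D,P)$. Then, uniformly in $D$,*
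$$\mathrm H(a\mathbf B\mid f,D,P)\ge um+(1-u)\,\mathrm H(x_0\mathbf B\mid x_0,D,P)-O(N/L)-o(N),$$
*where the constant in $O(\cdot)$ depends only on $q$.*

*Proof.* Everything below is conditioned on $(D,P)$, which we omit from the notation. For $x\sim Q_j$, put $e_j=\mathrm H(x\mathbf B\mid x)\in[0,m]$. By (3) and $Q_j*Q_j=Q_{j+1}$, we have $e_{j+1}\ge e_j-\iota$. Choose $j<L$ with $e_{j+1}-e_j\le m/L$. Then $e_j\ge e_0-L\iota$. Put $\delta=3\iota+2m/L$.

*Finding a subspace.* Let $x,\tilde x\sim Q_j$ be independent queries with answers $X,\tilde X$, and let $Z=(x,\tilde x,X+\tilde X)$. By Fact 1, applied for fixed $(x,\tilde x)$, the laws of $X$ and $\tilde X$ given $Z$ have average Ruzsa distance at most $\delta$. Fact 2 and (1) give a subspace $\mathcal V(Z)$ with
$$\mathrm H(\tilde X\bmod\mathcal V(Z)\mid Z)=O(\delta),\qquad\mathbb E\dim\mathcal V(Z)\le e_j+O(\delta).\tag{4}$$
Moreover, $\mathrm H(\tilde X\mid Z)\ge2e_j-\iota-e_{j+1}\ge e_j-\delta$. Equivalently, $\mathrm I(\tilde X;Z\mid\tilde x)\le\delta$.

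*Removing its dependence on $x$.* Using fresh randomness, draw $Z'$ from the conditional law of $Z$ given $(\tilde x,\tilde X)$, and put $\mathcal V=\mathcal V(Z')$. Then (4) also holds with $Z'$ in place of $Z$. Since $Z$ and $Z'$ are conditionally independent given $(\tilde x,\tilde X)$, we have $\mathrm I(\tilde X;Z,Z'\mid\tilde x)\le2\delta$. Given $Z$, the answer $X$ is a translate of $-\tilde X$. Therefore
$$\begin{aligned}\mathrm H(X\mid X\bmod\mathcal V,x,Z')&\ge\mathrm H(\tilde X\mid\tilde X\bmod\mathcal V,Z,Z')\\&\ge\mathrm H(\tilde X\mid Z,Z')-\mathrm H(\tilde X\bmod\mathcal V\mid Z')\\&\ge e_j-O(\delta).\end{aligned}\tag{5}$$

*Splitting the entropy.* Realize $a$ as $x+y$, with an independent $y\sim Q'_j$, and generate $f$ from $a$. Then $(a,f)$ is independent of $(\mathbf B,Z')$, and
$$\mathrm H(a\mathbf B\mid f)\ge\mathrm H(a\mathbf B\bmod\mathcal V\mid f,Z',\mathbf B)+\mathrm H(a\mathbf B\mid a\mathbf B\bmod\mathcal V,f,Z').$$
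By Proposition 1 with $\mathcal U=\mathcal V^\perp$, and by (4), the first term is at least $u(m-e_j)-O(\delta)-o(N)$.

In the second term, condition further on $x$, $y$ and $y\mathbf B$. This makes $f$ irrelevant and leaves at least
$$\mathrm H(X\mid X\bmod\mathcal V,x,Z')-\mathrm I(X;y\mathbf B\mid x,y,Z').$$
As $Z'$ is generated from $(\tilde x,\tilde X)$, the mutual information is at most $\mathrm I(X,\tilde X;y\mathbf B\mid x,\tilde x,y)\le\iota$. By (5), the second term is thus at least $e_j-O(\delta)$.

The two terms sum to at least $um+(1-u)e_j-O(\delta)-o(N)$. The claim follows from $e_j\ge e_0-L\iota$. ∎

*Proof of Theorem 1.* Only the lower bound needs proof. First let $\ell\ge\min\{k,m\}$. By transposition, assume $m\le\ell$.

Let $x_1,\dots,x_k$ be independent rows, each set to zero with probability $u$ and drawn from $Q_0$ otherwise. Obtain $\mathbf A^{(i)}$ and $\mathbf F^{(i)}$ by replacing the first $i$ rows of both $\mathbf A$ and $\mathbf F$ with $x_1,\dots,x_i$. Define
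$$\Phi_i=\mathrm H(\mathbf A^{(i)}\mathbf B\mid\mathbf F^{(i)},\mathbf G,P).$$
Let $D$ consist of $\mathbf G$ and all rows of $\mathbf A^{(i)}\mathbf B$ and $\mathbf F^{(i)}$ other than row $i$. The chain rule and Proposition 2 give
$$\begin{aligned}\Phi_{i-1}-\Phi_i&=\mathrm H(a\mathbf B\mid f,D,P)-(1-u)\,\mathrm H(x_0\mathbf B\mid x_0,D,P)\\&\ge um-O(N/L)-o(N).\end{aligned}$$
Summing over $i$,
$$\mathrm H(\mathbf C\mid\mathbf F,\mathbf G)\ge\Phi_0\ge ukm+\Phi_k-O(N^2/L)-o(N^2).\tag{6}$$

The answers in $P$ consist of at most $3LMm=o(N^2)$ symbols. Dropping $P$ therefore changes $\Phi_k$ by $o(N^2)$. Given $\mathbf A^{(k)}$ and $\mathbf G$, the $m$ columns of $\mathbf A^{(k)}\mathbf B$ are independent.

With probability $1-o(1)$, the number of rows drawn from $Q_0$ is $k'=(1-u)k+o(N)$. Apply Proposition 1, transposed, to a column of $(\mathbf B,\mathbf G)$ and to $\min\{k',\ell\}$ of these rows, with $\mathcal U$ the whole space. This yields
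$$\Phi_k\ge m\min\{(1-u)k,\ \ell h_B\}-o(N^2).$$
By the definition of $u$,
$$ukm+m\min\{(1-u)k,\ \ell h_B\}=\min\{km,\ \ell(kh_A+mh_B)\}.$$
Since $L$ is arbitrary, (6) proves the theorem in this case.

Now let $\ell<\min\{k,m\}$ and $h_A+h_B\le1$. Append independent columns to $\mathbf A$ and rows to $\mathbf B$, with their shares, until the inner dimension is $\ell^+=\min\{k,m\}$. Then $\ell^+(kh_A+mh_B)\le km$. By the first case, the enlarged factors have entropy $o(N^2)$ given their product and their shares.

Conditioning also on the appended entries gives $\mathrm H(\mathbf A,\mathbf B\mid\mathbf C,\mathbf F,\mathbf G)=o(N^2)$. Hence $\mathrm H(\mathbf C\mid\mathbf F,\mathbf G)=\ell(kh_A+mh_B)-o(N^2)$. ∎

## VI. Conclusion

We determined, to leading order, what a worker learns about the product of two sufficiently sparse i.i.d. matrices over a prime field. For a short inner dimension, the product inherits the whole input leakage. For a long one, it is statistically hidden, although the inputs still leak. The relative leakage of the shares sets the width of the transition.

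The guarantees are asymptotic and refer to the stated input distribution. We have not obtained useful finite-length error terms. Our proofs use that $q$ is prime, so extension fields remain open, as do correlated entries.

## Appendix

### A. Proof of Lemma 1

We show that a sum of boundedly many copies of $a$ has substantially more than $t$ symbols of entropy, given the copies of $\theta$. Revealing its values on $\mathcal W$ therefore cannot determine it. Following a repeated convolution one coordinate at a time is in the spirit of [14].

For $i\le\ell$, let $\pi_i$ be the conditional law of $a_i$ given $\theta$ and $a_1,\dots,a_{i-1}$. Put $\zeta=c/8$, and call $i$ *open* if $\mathrm H(\pi_i)\ge\zeta$. All estimates below are uniform in $\mathcal Y$, $\mathcal W$ and the set $\mathcal R$.

*Step 1: For every fixed set $\mathcal R$ of fewer than $t+c\ell/2$ coordinates, with probability $1-o(1)$ at least $c\ell/4$ coordinates outside $\mathcal R$ are open.*

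We have
$$-\log\Pr(a\mid\theta)=-\log\Pr(a\mid f)+\log\sum_{a'\in a+\mathcal Y^\perp}\Pr(a'\mid f).$$
Changing one pair $(a_i,f_i)$ translates the coset along coordinate $i$ and changes each summand by a factor between $p$ and $1/p$. Both terms thus have bounded differences. By McDiarmid's inequality, $-\log\Pr(a\mid\theta)=\mathrm H(a\mid\theta)+o(\ell)$ in probability.

Given $\theta$, the product
$$Q(a)=\prod_{i\notin\mathcal R}\pi_i(a_i)\prod_{i\in\mathcal R}\Pr(a_i\mid f_i)$$
is a probability distribution on $\mathbb F_q^\ell$, if $\pi_i$ is defined arbitrarily after impossible prefixes. By Markov's inequality, $Q(a)\le q^{\sqrt\ell}\Pr(a\mid\theta)$ with probability $1-o(1)$.

The variables $-\log\pi_i(a_i)-\mathrm H(\pi_i)$ are martingale differences of bounded variance. The variables $-\log\Pr(a_i\mid f_i)$ are bounded and i.i.d. with mean $h$. Hence $-\log Q(a)=\sum_{i\notin\mathcal R}\mathrm H(\pi_i)+h|\mathcal R|+o(\ell)$ in probability. Combining the three estimates, with probability $1-o(1)$,
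$$\sum_{i\notin\mathcal R}\mathrm H(\pi_i)\ge\mathrm H(a\mid\theta)-h|\mathcal R|-o(\ell)\ge c\ell/2-o(\ell).$$
Each term is at most one, and the coordinates that are not open contribute at most $c\ell/8$. This proves the claim.

*Step 2: A sum of copies has large min-entropy.*

Since $q$ is prime, the non-trivial Fourier coefficients of a law with entropy at least $\zeta$ are bounded away from one in modulus. So there is a constant $T_1$ such that any convolution with at least $T_1$ such factors has all probabilities at most $q^{-(1-\zeta)}$.

Fix an integer $T>4T_1/c$ and take $T$ independent copies of $(a,\theta)$. Let $z$ be the sum of the copies of $a$, and let $\Theta$ be the tuple of the copies of $\theta$. Let $\mathcal R_\nu$ be the set of coordinates that are open in at least $T_1$ of the first $\nu$ copies.

If $|\mathcal R_\nu|<t+c\ell/2$, then by Step 1 copy $\nu+1$ has at least $c\ell/4$ open coordinates outside $\mathcal R_\nu$, with probability $1-o(1)$. A coordinate is counted in this way at most $T_1$ times. Since $Tc\ell/4>T_1\ell$, the event
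$$\mathcal E=\{|\mathcal R_T|\ge t+c\ell/2\}$$
has probability $1-o(1)$.

Now condition on $\Theta$ and expose all copies together, one coordinate at a time. Whether $i\in\mathcal R_T$ is known before coordinate $i$ is exposed. If it is, each value of $z_i$ has conditional probability at most $q^{-(1-\zeta)}$. For every fixed $v$, the process
$$\mathbf 1\{z_1=v_1,\dots,z_i=v_i\}\;q^{(1-\zeta)|\mathcal R_T\cap\{1,\dots,i\}|}$$
is therefore a supermartingale. It follows that
$$\Pr(z=v,\ \mathcal E\mid\Theta)\le q^{-t-c\ell/4}.\tag{7}$$

*Step 3: Bounding the bias.*

Using fresh randomness, draw $z'$ from the conditional law of $z$ given $(\Theta,z\mathcal W)$. Since $\Theta$ determines $z\mathcal Y$, it leaves at most $q^t$ values for $z\mathcal W$. A Hamming ball of radius $\sqrt\ell$ has $q^{o(\ell)}$ points. By (7),
$$\Pr\big(\mathrm{wt}(z-z')\le\sqrt\ell\,\big)\le\Pr(\mathcal E^c)+q^{t+o(\ell)}q^{-t-c\ell/4}=o(1).\tag{8}$$

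Fix $b$, $r\ne0$ and $w\in\mathcal W$. Independence of the copies and Jensen's inequality give
$$\begin{aligned}\varphi(rb+w)^T&=\mathbb E\big|\mathbb E[\chi(z(rb+w))\mid\Theta]\big|^2\\&\le\mathbb E\big|\mathbb E[\chi(z(rb+w))\mid\Theta,z\mathcal W]\big|^2\\&=\mathbb E\,\chi\big(r(z-z')b\big).\end{aligned}$$
The last equality uses $zw=z'w$, and the resulting bound does not depend on $w$.

Let $\rho<1$ bound the moduli of the non-trivial Fourier coefficients of an entry of $b$. Averaging over $b$ and using (8),
$$\mathbb E_b\max_{w\in\mathcal W}\varphi(rb+w)^T\le\mathbb E\,\rho^{\mathrm{wt}(z-z')}=o(1).$$
Since $T$ is constant and $r$ takes $q-1$ values, the lemma follows. ∎

### B. Proof of Theorem 3

Split the inner indices into three batches, the last two of size $\lceil\eta N\rceil$, and write $\mathbf C=\mathbf C_1+\mathbf C_2+\mathbf C_3$ accordingly. Let $\ell_1$ be the size of the first batch, and put $m^+=m+\lceil\eta N\rceil$. Choose the constant $\eta>0$ so small that $\ell_1(kh_A+m^+h_B)\ge km^+$ for large $N$. Define $\beta>0$ by $(1-p^2)^\eta=q^{-3\beta}$.

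The first batch supplies nearly full entropy. The other two remove the deficit, by extraction from block sources [15] with a small-bias mask as in [16].

*Step 1: Smoothing one column.* Write $\mathbf C_2=\mathbf A_2\mathbf B_2$, and let $b$ be a column of $\mathbf B_2$. Let $y\in\mathbb F_q^k$ be independent of the second batch, with all probabilities at most $q^{-k+2\beta N}$. We claim that $y+\mathbf A_2b$ is within expected total variation distance $q^{-\beta N/2}$ of uniform, given $\mathbf A_2$, the shares of the batch and the other columns of $\mathbf B_2$.

Given its share, each entry of $b$ can be generated as follows. With probability $p$ it is *free* and uniform, and otherwise it follows a residual law. Reveal which entries are free, and the values of the others. The $\chi^2$-divergence of $y+\mathbf A_2b$ from uniform is then the sum of $|\mathbb E\chi(w^{\mathsf T}y)|^2$ over the non-zero $w$ orthogonal to all columns of $\mathbf A_2$ with a free index.

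For fixed $w\ne0$, each index is free and has a column not orthogonal to $w$ with probability at least $p^2$, independently. By Parseval, the expected divergence is at most $q^{2\beta N}q^{-3\beta N}$. This proves the claim. Its transposed version holds for the rows of $\mathbf C_3$.

*Step 2: Few columns of $\mathbf C_1$ are predictable.* Let $W$ be the shares of the first batch, and let $c_j$ be column $j$ of $\mathbf C_1$. Extend the second factor of this batch, with its shares, to $m^+$ i.i.d. columns. By exchangeability, the deficits $k-\mathrm H(c_j\mid c_1,\dots,c_{j-1},W)$ are non-decreasing in $j$. By Theorem 1 they sum to $o(N^2)$, so the deficit at $j=m$ is $o(N)$.

Discard the added columns. For every $j\le m$, the variable
$$\Delta_j=k+\log\Pr\big(c_j\mid(c_i)_{i\ne j},W\big)$$
has mean $o(N)$, and $\Pr(\Delta_j<-x)\le q^{-x}$ for $x>0$. By Markov's inequality, the set $\mathcal J=\{j:\Delta_j>\beta N\}$ has expected size $o(N)$. Hence, for some $n_0=o(N)$, we have $|\mathcal J|\le n_0$ with probability $1-o(1)$.

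*Step 3: Smoothing the columns outside $\mathcal J$.* Fix a set $J$ with $|J|\le n_0$ and an index $j\notin J$. Let $W_{J,j}$ consist of $W$ and the columns $c_i$ with $i\in J$ or $i<j$. By the definition of $\mathcal J$, and after averaging over the remaining columns, every $v$ satisfies
$$\Pr(c_j=v,\ \mathcal J=J\mid W_{J,j})\le q^{-k+\beta N}.$$
The event that $\mathcal J=J$ and $\Pr(\mathcal J=J\mid W_{J,j})<q^{-\beta N}$ has probability at most $q^{-\beta N}$. There are only $q^{o(N)}$ pairs $(J,j)$. So, outside an event of probability $o(1)$, the law of $c_j$ given $\mathcal J=J$ and $W_{J,j}$ has all probabilities at most $q^{-k+2\beta N}$.

Apply Step 1 to the columns outside $\mathcal J$ in increasing order and add the errors. Up to total variation distance $o(1)$, these columns of $\mathbf C_1+\mathbf C_2$ are jointly uniform. This holds given the shares of the first two batches, the set $\mathcal J$, and the columns of $\mathbf C_1+\mathbf C_2$ inside $\mathcal J$.

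*Step 4: Smoothing the rows.* At a cost of $o(1)$, take the columns outside $\mathcal J$ to be exactly uniform, and assume $|\mathcal J|\le n_0$. Under the conditioning of Step 3, the rows of $\mathbf C_1+\mathbf C_2$ are then independent, with all probabilities at most $q^{-m+n_0}\le q^{-m+2\beta N}$.

Apply the transposed Step 1 to each row in turn, using the third batch. The additional error is at most $kq^{-\beta N/2}$. Thus $\mathbf C$ is within expected total variation distance $o(1)$ of uniform given $(\mathbf F,\mathbf G)$. ∎
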